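# Graphical models with unequal measurement error: The computational cost of false discovery control and sensitivity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to control the false discovery rate (FDR) in a Gaussian graphical model whose $p$ variables carry independent Gaussian errors of unequal size. Mingelgrin and Wang (2026) treat the case where error makes up the same proportion of every observed variance, and leave unequal proportions as a computational problem. We let each proportion be at most $\delta$ and seek the edges that survive, with a margin, all proportions up to a larger bound $\Delta$.

For fixed $\delta<\Delta\le 0.4$ and a small inverse-polynomial margin, a data-independent grid search needs $b^{p+o(p)}$ points, and that many suffice, for an explicit $b\in(1,2)$. The search controls the FDR with polynomially many samples, and it finds these edges if the observed correlation matrix has eigenvalues at least $2\Delta$. It runs in polynomial time when $\delta=O(\log p/p)$.

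In contrast, no polynomial-time procedure that controls the FDR for $\delta=p^{-\gamma}$ has nontrivial worst-case power, even when nearly all edges survive 40% error. This holds for $\gamma<1/2$ if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and for every $\gamma<1$ if the Small Set Expansion Hypothesis also holds. Finally, the least error that explains away an edge is NP-hard to approximate within any constant factor.

## 1 INTRODUCTION

Conditioning on a noisy measurement does not remove all of the dependence carried by the underlying variable. A graphical model fitted to noisy data may therefore contain many edges that are absent from the system of interest.

Mingelgrin and Wang (2026) control these false discoveries using only an upper bound on the error. They keep an edge if it is significant at every admissible noise level. Their search is one-dimensional because error is assumed to account for a common proportion of each observed variance. They identify computation as the obstacle to dropping this assumption, and report simulations in which their procedure tolerates unequal proportions.

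We ask how far their guarantee can be extended. If each proportion lies anywhere in $[0,\delta]$, the search ranges over a cube with $2^p$ vertices. A natural compromise is to examine fewer points of a larger cube $[0,\Delta]^p$. The analyst still controls the FDR under the bound $\delta$, but only promises to find edges that are robust up to $\Delta$. We quantify this compromise in two ways.

The first result gives the exact exponential cost of searching a grid chosen independently of the data. Define

$$q=\frac{\delta/(1-\delta)}{\Delta/(1-\Delta)},\qquad \theta=q(1-q)^{(1-q)/q},\qquad b=1+\theta. \tag{1}$$

For fixed $\delta<\Delta\le0.4$ and a small inverse-polynomial detection margin, the necessary and sufficient number of grid points is $b^{p+o(p)}$ (Corollary 1). For $\delta=0.1$ and $\Delta=0.4$, the base falls from $2$ to about $1.067$. The lower bound also yields models in which the equal-proportion procedure at level $\alpha$ has asymptotic FDR at least $1-\alpha-o(1)$, although every proportion is below the bound it is given (Corollary 2).

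The second result concerns all polynomial-time procedures. Our search is polynomial when $\delta=O(\log p/p)$. If $\delta=p^{-\gamma}$ with $\gamma<1$, the worst-case power of any valid polynomial-time procedure is essentially that of a rule that ignores the data (Theorem 3). This assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, together with the Small Set Expansion Hypothesis when $\gamma\ge1/2$. The hard models have dense graphs and weak edges. For the sensitivity analysis of one edge, constant-factor approximation is NP-hard even when the edge has constant strength (Theorem 4).

Under both complexity assumptions, then, the largest error proportion that can be handled efficiently in the worst case is $p^{-1+o(1)}$.

## 2 PRELIMINARIES

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $V=\{1,\dots,p\}$. The edge set $E$ consists of the pairs $uv$ with $u\ne v$ and $(\Sigma^{-1})_{uv}\neq0$. An estimate $\hat E$ has FDR $\mathbb E[|\hat E\setminus E|/\max\{|\hat E|,1\}]$ and power $\mathbb E|\hat E\cap E|/|E|$. Returning the complete graph with probability $\alpha$, and the empty graph otherwise, gives FDR at most $\alpha$ and power $\alpha$.

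We write $\|\cdot\|$ for the operator norm and $1_T$ for the indicator vector of $T$. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that NP-hard problems have no randomized polynomial-time algorithms. The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) concerns regular weighted graphs. It asserts that for each $\eta>0$ there is a $\rho>0$ for which it is NP-hard to tell whether some set containing a fraction $\rho$ of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

Bounds under unknown error variances have a long history in econometrics (Klepper and Leamer, 1984; Leamer, 1987). Blom et al. (2018) optimize a partial correlation over a box of error variances with one conditioning variable, and note that the idea extends to larger conditioning sets. Sajadi (2026) instead compares a residual covariance with an envelope derived from a signal-to-noise bound. We study the cost of the box problem as the dimension grows.

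Many exact problems for interval matrices are NP-hard (Poljak and Rohn, 1993; Horáček et al., 2016). Fu (1997) rules out approximating the real structured singular value when parameters may be repeated. In our setting each parameter enters a single diagonal entry of a matrix that stays well conditioned, and approximation within a factor of order $p$ is possible at inverse-polynomial margins.

The constant $b$ has appeared in a different problem. It is the base of the optimal oracle algorithm of Esmer et al. (2022) for $1/q$-approximate monotone subset minimization. The counting step of our grid lower bound is a hidden-set argument of the same kind as theirs. Their upper bound relies on monotonicity, which off-diagonal entries of a precision matrix do not have.

## 3 PROPOSED METHODOLOGY

We first state the model and the target of estimation, and then give the search procedure. All proofs are in Appendix A.

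### 3.1 ASSUMED MODEL

**Assumption 1.** *We observe $n$ independent copies of $W=X+U$, where $U\sim\mathcal N(0,D)$ is independent of $X$ and $D$ is diagonal.*

Let $\Theta=\Sigma+D$, and let $C$ be the corresponding correlation matrix. The *error profile* is the vector $d^*$ with $d_j^*=D_{jj}/\Theta_{jj}$. We write $\mathcal M_p(\delta)$ for the models satisfying Assumption 1 with $d^*\in[0,\delta]^p$. For a candidate profile $d\ge0$ with $C\succ\operatorname{diag}(d)$, set

$$\Omega(d)=(C-\operatorname{diag}(d))^{-1}.$$

Then $E$ is the off-diagonal support of $\Omega(d^*)$. Conversely, each candidate profile is the error profile of a model with the same distribution of $W$.

**Definition 1.** *A pair $uv$ is $(\Delta,\mu)$-robust if $\lambda_{\min}(C)\ge2\Delta$ and $|\Omega_{uv}(d)|\ge\mu$ for every $d\in[0,\Delta]^p$.*

We call $\mu$ the margin. Let $\hat C$ be the correlation matrix formed from the uncentered sample covariance $\hat\Theta$, and define $\hat\Omega(d)$ from $\hat C$ in the same way.

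### 3.2 GRAPH ESTIMATION WITH AN INFLATED BOUND

A *grid* is any finite set $\mathcal D\subset[0,\Delta]^p$ that contains $0$. It need not have product structure.

> **Algorithm 1: Grid Search**
>
> **Input:** $\hat C$, bound $\Delta$, margin $\mu$, grid $\mathcal D$
>
> **Output:** Estimated edge set $\hat E$
>
> 1. If $\lambda_{\min}(\hat C)<3\Delta/2$, return the empty set.
> 2. Otherwise return the pairs $uv$ for which $\min_{d\in\mathcal D}\hat\Omega_{uv}(d)\ge\mu/2$ or $\max_{d\in\mathcal D}\hat\Omega_{uv}(d)\le-\mu/2$.

Our choice of grid rests on two lemmas. The first expresses small errors on all variables as a mixture of large errors on a random subset. Determinant-weighted representations of this type are classical (Leamer and Chamberlain, 1976). The property we need is inequality (2).

**Lemma 1.** *Let $C$ be a correlation matrix, let $0<\delta<\Delta<\lambda_{\min}(C)$, and let $d\in[0,\delta]^p$. There is a probability distribution $\nu$ on subsets of $V$ such that $\Omega(d)=\sum_T\nu(T)\,\Omega(\Delta1_T)$ and*

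$$(1-q)\,\nu(T\cup\{j\})\le q\,\nu(T)\qquad\text{whenever } j\notin T. \tag{2}$$

The distribution $\nu$ depends on the unknown profile. However, one product distribution covers every $\nu$ satisfying (2). Let $P(T)=\theta^{|T|}/b^p$, so that $P$ includes each variable independently with probability $\theta/(1+\theta)$.

**Lemma 2.** *Suppose $\nu$ satisfies (2) and $\ell>0$. Every family $\mathcal A$ of subsets with $\nu(\mathcal A)\ge2e^{-\ell}$ satisfies*

$$P(\mathcal A)\ge b^{-p}\exp\big(-2\ell-2\sqrt{qp\ell}\big).$$

**Theorem 1.** *Let $0<\delta<\Delta\le1/2$ and $\alpha,\mu\in(0,1)$. Put $\ell=\log(20/(\mu\Delta))$ and*

$$M=\Big\lceil b^p\exp\big(2\ell+2\sqrt{qp\ell}\big)\log(2p^2/\alpha)\Big\rceil.$$

*Draw $T_1,\dots,T_M$ independently from $P$, and run Alg. 1 with $\mathcal D=\{0,\Delta1_{T_1},\dots,\Delta1_{T_M}\}$. Suppose that*

$$n\ge 25000\,p^2/(\alpha\mu^2\Delta^4). \tag{3}$$

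*Then, for every model in $\mathcal M_p(\delta)$, with probability at least $1-\alpha$ the estimate contains every $(\Delta,\mu)$-robust pair and no false edge. In particular, the FDR is at most $\alpha$.*

The procedure takes $O(np^2+Mp^3)$ arithmetic operations. Since $\log b\le q\le\delta/\Delta$,

$$M\le\big\lceil e^{2p\delta/\Delta}\,(20/(\mu\Delta))^3\log(2p^2/\alpha)\big\rceil.$$

For fixed $\Delta$ and $\alpha$, the cost is therefore polynomial when $\delta=O(\log p/p)$ and $\mu$ is any inverse polynomial. The margin may be far smaller than $\delta$, in which case a norm bound on $\Omega(d)-\Omega(0)$ would not certify the edge.

Table 1 lists some values of the base. The remaining factor in $M$ can be large at moderate $p$.

**Table 1:** Values of (1) when $\Delta=0.4$.

| $\delta$ | 0.05 | 0.1 | 0.2 | 0.25 | 0.3 | $\to0.4$ |
|---|---|---|---|---|---|---|
| $q$ | 3/38 | 1/6 | 3/8 | 1/2 | 9/14 | $\to1$ |
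| $b$ | 1.030 | 1.067 | 1.171 | 1.250 | 1.363 | $\to2$ |

## 4 LOWER BOUNDS

We now show that no data-independent grid achieves a smaller base, and then turn to arbitrary algorithms. All of the lower bounds use one construction, given in Appendix A.4.

### 4.1 GRID SEARCH

**Theorem 2.** *Let $0<\delta<\Delta\le0.4$ and $p=N+2m+2$, where $N,m$ are positive integers and $qN\ge12$. Let $\mathcal D$ be a grid of at most $M$ points, either fixed or drawn from a fixed distribution. There is a model in $\mathcal M_p(\delta)$ with $\lambda_{\min}(C)>0.8$, and a set $\mathcal C$ of $m^2$ non-edges, with the following properties.*

*(a) At most $2p$ pairs outside $\mathcal C$ have $\Omega_{uv}(0)\ne0$.*

*(b) With probability at least*

$$1-\frac{8(N+1)M}{(1-q)^3\,b^N}$$

*over the grid, $\Omega_{uv}(d)\le-c_0\delta^{18}p^{-24}$ for every $uv\in\mathcal C$ and every $d$ in the convex hull of $\mathcal D$. Here $c_0>0$ is an absolute constant.*

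Thus a small grid can miss the explanation for almost every apparent edge, even if its whole convex hull is searched. Taking $m=\lceil p^{2/3}\rceil$ matches Theorem 1.

**Corollary 1.** *Fix $0<\delta<\Delta\le0.4$, $\alpha\in(0,1/2]$ and $k\ge25$. Let $\mu=p^{-k}$ and let $n$ satisfy (3). Consider data-independent grids, possibly random, for which Alg. 1 has FDR at most $\alpha$ throughout $\mathcal M_p(\delta)$. The least $M$ for which there is such a grid with at most $M$ points is $b^{p+o(p)}$.*

The equal-proportion procedure searches the convex hull of two points, so Theorem 2 applies to it as well.

**Corollary 2.** *Fix $0<\delta<\delta_{\max}\le0.4$. For all large $p$ there is a model in $\mathcal M_p(\delta)$ on which the testing procedure of Mingelgrin and Wang (2026), run with level $\alpha$ and bound $\delta_{\max}$, satisfies*

$$\liminf_{n\to\infty}\mathrm{FDR}\ge1-\alpha-2p^{-1/3}.$$

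This is consistent with their theorem, which assumes equal proportions. It shows that the tolerance seen in their simulations does not hold in general, however large $\delta_{\max}/\delta$ is.

### 4.2 POLYNOMIAL-TIME PROCEDURES

An algorithm could adapt its search to the data, or use a convex relaxation. To cover such methods, we define a *polynomial-time procedure* as any randomized algorithm that runs in time polynomial in $p$. It receives polynomially many observations, rounded to polynomially many binary places.

**Theorem 3.** *Fix $\alpha,\eta,\gamma\in(0,1)$. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and if $\gamma\ge1/2$ also assume SSEH. No polynomial-time procedure has both of the following properties for all large $p$.*

*(i) Its FDR is at most $\alpha$ on $\mathcal M_p(p^{-\gamma})$.*

*(ii) Its power is at least $\alpha+\eta$ on every error-free model in which at least $(1-\eta)\binom p2$ pairs are $(0.4,p^{-37})$-robust.*

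*This remains true if (i) and (ii) are required only when $\|\Theta-I\|\le0.01$.*

The obstacle is computational. By Theorem 1, polynomially many observations suffice to find all of these robust edges with high probability while satisfying (i). At $\gamma=1$ this also takes polynomial time, so the range of $\gamma$ cannot be enlarged.

### 4.3 SENSITIVITY ANALYSIS

With unequal errors, the population analogue of the sensitivity value of Mingelgrin and Wang (2026) is

$$s_{uv}=\inf\big\{\max_j d_j:\ d\ge0,\ C\succ\operatorname{diag}(d),\ \Omega_{uv}(d)=0\big\}.$$

A $(0.4,\mu)$-robust pair has $s_{uv}\ge0.4$.

**Theorem 4.** *Given a rational $\Theta$ with $\|\Theta-I\|\le0.01$ and a pair $uv$, consider the problem of distinguishing $s_{uv}\le\delta$ from $uv$ being $(0.4,\mu)$-robust.*

*(a) For every fixed $\delta\in(0,0.4)$ there is a $\mu>0$, not depending on $p$, for which the problem is NP-hard.*

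*(b) Under the assumptions of Theorem 3, the problem has no randomized polynomial-time algorithm when $\delta=p^{-\gamma}$ and $\mu=p^{-37}$.*

For example, it is NP-hard to tell an edge that 1% error explains away from an edge of constant strength that survives 40% error.

## 5 DISCUSSION

The equal-proportion assumption removes a real computational difficulty. Without it, inflating the error bound reduces the cost of grid search at the exact rate given by (1). Under the stated complexity assumptions, polynomial time requires inflation by a factor $p^{1-o(1)}$ in the worst case, while a factor of order $p/\log p$ suffices.

These conclusions have limits. The base $b$ is proved optimal only for data-independent grids. For $\gamma\ge1/2$, Theorem 3 uses SSEH, although only through the hardness of balanced biclique, so any other proof of that hardness could replace it. The models in Theorems 2 and 3 have very small margins, and we have not optimized their exponents or the sample size (3). Sparse graphs with strong edges may be much easier.

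## A PROOFS

Throughout, let $\sigma=\log(q/\theta)=\frac{1-q}{q}\log\frac1{1-q}$. The elementary inequalities $q\le\log\frac1{1-q}\le q/\sqrt{1-q}$ give

$$1-q\le\sigma\le\sqrt{1-q}. \tag{4}$$

### A.1 PROOF OF LEMMA 1

*Proof.* Write $C_T=C-\Delta\operatorname{diag}(1_T)\succ0$ and define

$$\nu(T)=\frac{\det C_T}{\det(C-\operatorname{diag}(d))}\prod_{j\in T}\frac{d_j}{\Delta}\prod_{j\notin T}\Big(1-\frac{d_j}{\Delta}\Big).$$

The determinant and the adjugate of $C-\operatorname{diag}(x)$ are affine in each $x_j$ separately. Their values at $d$ therefore equal their expectations when the $x_j\in\{0,\Delta\}$ are independent with means $d_j$. For the determinant, this gives $\sum_T\nu(T)=1$. For the adjugate, it gives $\Omega(d)=\sum_T\nu(T)C_T^{-1}$.

If $j\notin T$, then $(C_T^{-1})_{jj}\ge1/(C_T)_{jj}=1$. The matrix determinant lemma yields

$$\det C_{T\cup\{j\}}=\big(1-\Delta(C_T^{-1})_{jj}\big)\det C_T\le(1-\Delta)\det C_T.$$

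Hence

$$\nu(T\cup\{j\})\le\frac{\delta(1-\Delta)}{\Delta-\delta}\,\nu(T)=\frac q{1-q}\,\nu(T).\qquad\square$$

### A.2 PROOF OF LEMMA 2

*Proof.* Draw $T$ from $\nu$ and reveal its coordinates in order. Let $\pi_j$ be the conditional probability that $j\in T$ given the earlier coordinates. Summing (2) over the later coordinates shows that $\pi_j\le q$. We have $\nu(T)/\theta^{|T|}=\prod_jR_j$, where $R_j=\pi_j/\theta$ if $j\in T$ and $R_j=1-\pi_j$ otherwise.

For $s\in[0,1]$, the conditional expectation of $R_j^s$ is $\phi(\pi_j)$, where

$$\phi(x)=x^{1+s}\theta^{-s}+(1-x)^{1+s}.$$

This function is convex and $\phi(0)=1$. Also $\phi(q)=\mathbb Ee^{sY}$, where $Y=\sigma$ with probability $q$ and $Y=\log(1-q)=-q\sigma/(1-q)$ otherwise. Here $\mathbb EY=0$, and (4) gives $Y\le1$ and $\mathbb EY^2=q\sigma^2/(1-q)\le q$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\phi\le1+qs^2$ on $[0,q]$. Consequently,

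$$\mathbb E_\nu\big(\nu(T)/\theta^{|T|}\big)^s\le e^{qps^2}.$$

Put $x_0=\ell+2\sqrt{qp\ell}$ and $s=\min\{1,\sqrt{\ell/(qp)}\}$. By Markov's inequality,

$$\nu\{T:\nu(T)>e^{x_0}\theta^{|T|}\}\le e^{qps^2-sx_0}\le e^{-\ell}.$$

The remaining members of $\mathcal A$ have $\nu$-mass at least $e^{-\ell}$, and each satisfies $P(T)\ge b^{-p}e^{-x_0}\nu(T)$. Summing over them proves the claim. $\square$

### A.3 PROOF OF THEOREM 1

*Proof.* By rescaling, assume $\Theta=C$. Each entry of $\hat\Theta$ is unbiased with variance at most $2/n$. Since $|\hat C_{jk}|\le1$,

$$|\hat C_{jk}-\hat\Theta_{jk}|\le\Big|1-\sqrt{\hat\Theta_{jj}\hat\Theta_{kk}}\Big|\le\max\{|\hat\Theta_{jj}-1|,|\hat\Theta_{kk}-1|\}.$$

Thus $\mathbb E(\hat C_{jk}-C_{jk})^2\le12/n$ and $\mathbb E\|\hat C-C\|^2\le12p^2/n$. By (3), the event

$$\mathcal E=\{\|\hat C-C\|\le\mu\Delta^2/32\}$$

has probability at least $1-\alpha/2$.

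Suppose $\mathcal E$ holds and $\lambda_{\min}(\hat C)\ge3\Delta/2$. For $d\in[0,\Delta]^p$ we then have $\|\hat\Omega(d)\|\le2/\Delta$ and $\|\Omega(d)\|\le4/\Delta$. The resolvent identity gives

$$\|\hat\Omega(d)-\Omega(d)\|\le\mu/4. \tag{5}$$

If $uv$ is robust, the eigenvalue check passes on $\mathcal E$. By continuity $\Omega_{uv}$ has constant sign on the cube, so (5) implies $uv\in\hat E$.

To bound false discoveries, condition on a sample in $\mathcal E$. If the eigenvalue check fails there are none, so assume it passes. For $uv\notin E$, (5) gives $|\hat\Omega_{uv}(d^*)|\le\mu/4$. Apply Lemma 1 to $\hat C$ and $d^*$, and let $\mathcal A=\{T:\hat\Omega_{uv}(\Delta1_T)<\mu/2\}$. Then

$$\frac\mu4\ge\hat\Omega_{uv}(d^*)\ge(1-\nu(\mathcal A))\frac\mu2-\nu(\mathcal A)\frac2\Delta,$$

so $\nu(\mathcal A)\ge\mu\Delta/10=2e^{-\ell}$. By Lemma 2, the probability that no $T_i$ lies in $\mathcal A$ is at most $e^{-MP(\mathcal A)}\le\alpha/(2p^2)$.

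The same argument applies to $-\hat\Omega_{uv}$. There are at most $p^2$ choices of pair and sign, so the conditional probability of any false edge is at most $\alpha/2$. $\square$

### A.4 A CONSTRUCTION FOR THE LOWER BOUNDS

We build a covariance matrix in which one bilinear polynomial decides whether many pairs can be explained away. Let $N\ge1$, $N'\in\{0,N\}$ and $\omega=\lceil\sqrt N\rceil$. Call

$$f(x,y)=\omega^{-2}\big(x^\top Qy+a^\top x+a'^\top y\big)+c,\qquad x\in\mathbb R^N,\ y\in\mathbb R^{N'},$$

*admissible* if $\|Q\|$, $\|a\|_\infty$, $\|a'\|_\infty$ and $|c|$ are all at most $1$. Given integers $r\ge2$ and $m\ge1$, and numbers $g\in(0,1]$ and $\tau\in(0,2/3]$, set

$$\omega_0=\lceil\sqrt m\rceil,\quad \beta=\frac{g\tau^2}{2\omega_0^2},\quad H=6r^2,\quad \epsilon=\frac{\beta}{2H^6},\quad \mu_0=\frac{\epsilon^5\beta}{2}=\frac{\beta^6}{64H^{30}}. \tag{6}$$

Take $r$ groups of $m$ nodes, called *terminals*. Let $\mathcal C$ be the set of pairs of terminals from different groups. For each pair of groups $G,G'$, taken in a fixed order, add a separate *gadget*. It consists of two hubs $h,h'$, together with $N$ left nodes $i$ and $N'$ right nodes $j$. Thus $p=rm+\binom r2(N+N'+2)$. For all $u\in G$ and $v\in G'$, include the following undirected links.

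| Link | Length | Weight |
|---|---|---|
| $uh$ and $h'v$ | 1 | $1/\omega_0$ |
| $hi$ and $jh'$ | 1 | $1/\omega$ |
| $ij$ | 1 | $Q_{ij}$ |
| $ih'$ | 2 | $a_i/\omega$ |
| $hj$ | 2 | $a'_j/\omega$ |
| $hh'$ | 3 | $c$ |
| $uv$ | 5 | $-\beta$ |

Let $A_l$ be the symmetric matrix of weights of the links of length $l$, and define

$$B=\sum_l\epsilon^lA_l,\qquad \Theta=(I+B)^{-1}.$$

Write $\psi(x)=x/(1-x)$. To a profile $d$ associate the vector $z$ with $z_j=\psi(d_j\Theta_{jj})$.

**Lemma 3.** *If $f$ is admissible, then $\|\Theta-I\|\le0.01$ and $\lambda_{\min}(C)>0.8$. For $0<\Delta\le0.4$ and $d\in[0,\Delta]^p$,*

$$\psi(d_j)\le z_j\le(1+g/2)\,\psi(\Delta)\,d_j/\Delta\le1. \tag{7}$$

*Moreover, the following hold.*

*(a) Let $d\in[0,0.4]^p$ and $uv\in\mathcal C$. Let $x,y$ be the values of $z$ on the left and right nodes of the gadget joining the groups of $u$ and $v$. If $f(x,y)\le0$, then $\Omega_{uv}(d)\le-\mu_0$.*

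*(b) If $f\ge g$ at some point of $[0,\tau]^{N+N'}$, there is a profile $d^*$ with $\max_j\psi(d_j^*)\le\tau$ such that $\Omega_{uv}(d^*)=0$ for all $uv\in\mathcal C$ simultaneously.*

*Proof.* Each pair of groups contributes at most five blocks to $A_l$. Each block, together with its transpose, has norm at most $1$. Hence $\|A_l\|\le5\binom r2\le H/2$ and $\|B\|\le H\epsilon\le g/1000$. It follows that $\|\Theta-I\|\le g/100$ and $\lambda_{\min}(C)\ge0.99/1.01$.

Since $I+B$ has unit diagonal, $\Theta_{jj}=1+e_j$ with $0\le e_j\le g/100$. This gives the first inequality in (7). The others follow from $\psi(0.4)=2/3$, the convexity of $\psi$, and

$$\psi(\Delta\Theta_{jj})=\psi(\Delta)\,\frac{1+e_j}{1-e_j\psi(\Delta)}\le(1+g/2)\,\psi(\Delta).$$

Next let $D=\operatorname{diag}(d_j\Theta_{jj})$ and $Z=\operatorname{diag}(z)$. Using $I-D(I+B)=(I-D)(I-ZB)$ and $I+B=(I-ZB)+(I+Z)B$, we obtain

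$$(\Theta-D)^{-1}=(I+Z)+(I+Z)F(z)(I+Z),\qquad F(z)=\sum_{k\ge0}B(ZB)^k.$$

For $u\ne v$, therefore,

$$\Omega_{uv}(d)=\sqrt{\Theta_{uu}\Theta_{vv}}\,(1+z_u)(1+z_v)\,F_{uv}(z), \tag{8}$$

and the factor multiplying $F_{uv}(z)$ is at least $1$.

Expand $F(z)$ in powers of $\epsilon$, holding $z$ fixed. The coefficient of $\epsilon^l$ is the sum of the products $A_{l_1}ZA_{l_2}\cdots ZA_{l_k}$ with $l_1+\dots+l_k=l$. There are at most $2^{l-1}$ of them, each of norm at most $(H/2)^l$. The terms with $l\ge6$ thus have total norm at most $(H\epsilon)^6=\mu_0$.

For $uv\in\mathcal C$, the remaining terms sum over walks from $u$ to $v$ of total length at most $5$. Each walk contributes the product of its link weights and of $z$ at its interior nodes. Within a gadget, assign levels $0,\dots,5$ to $G$, $h$, the left nodes, the right nodes, $h'$ and $G'$. The length of every link is the difference of the levels of its endpoints.

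A walk between two different groups with no interior terminal stays within their gadget. Its length is at least $5$, with equality exactly when its levels are monotone. A walk from $u$ to $v$ with an interior terminal contains such a walk and at least one more link, so its length is at least $6$. Summing over the monotone walks gives

$$\Big|F_{uv}(z)-\epsilon^5\big(z_hz_{h'}\,\omega_0^{-2}f(x,y)-\beta\big)\Big|\le\mu_0. \tag{9}$$

Part (a) follows from (8), (9) and $\epsilon^5\beta=2\mu_0$.

For (b), let $z^1$ equal $0$ on the terminals, $\tau$ on all hubs, and the given point on the left and right nodes of every gadget. By (9), $F_{uv}(z^1)\ge\mu_0>0$, whereas $F_{uv}(0)=-\epsilon^5\beta<0$. Along the segment $sz^1$, walks with an interior terminal contribute zero. The gadgets are identical, so $s\mapsto F_{uv}(sz^1)$ is the same continuous function for every $uv\in\mathcal C$. Choose a zero $s\in(0,1)$ of this function and set $d_j^*=\psi^{-1}(sz_j^1)/\Theta_{jj}$. $\square$

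### A.5 PROOF OF THEOREM 2

*Proof.* We first choose a set that the grid is unlikely to detect. Put

$$t=\Big\lfloor\frac{(N+1)\theta}{1+\theta}\Big\rfloor,\qquad s=\Big\lceil\frac{t+2}{q}\Big\rceil.$$

We have $\theta/(1+\theta)\le2q/3$. For $q\ge1/2$ this follows from $\theta\le q$. For $q<1/2$ it follows from $\theta\le qe^{-1/2}$, by (4). Since $qN\ge12$,

$$s\le\tfrac23(N+1)+\tfrac2q+1\le N.$$

The index $t$ is a mode of the binomial distribution with odds $\theta$, so $\binom Nt\theta^t\ge b^N/(N+1)$. Also $s-t\le(t+2)(1-q)/q+3$, which gives

$$\binom st\le q^{-t}(1-q)^{-(s-t)}\le\theta^{-t}e^{2\sigma}(1-q)^{-3}.$$

As $e^{2\sigma}\le8$,

$$\binom st\Big/\binom Nt\le\frac{8(N+1)}{(1-q)^3b^N}. \tag{10}$$

Use the construction with $r=2$ and $N'=0$, and label the left nodes $1,\dots,N$. For a profile $d$, let $w_i=d_i/\Delta$ and $T(d)=\{i\le N:w_i\ge1/N\}$. Say that $d$ *detects* an $s$-element set $S\subseteq\{1,\dots,N\}$ if $T(d)\subseteq S$ and $|T(d)|\ge t$.

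A fixed profile detects a uniformly random $S$ with probability at most the left side of (10). By a union bound and averaging, some fixed $S$ is detected by no point of $\mathcal D$ with at least the probability stated in the theorem.

For this $S$, take $\tau=\psi(\delta)=q\psi(\Delta)$, $g=\psi(\Delta)/(3N^2\omega^2)$ and

$$f(x)=g\Big[\frac1{\psi(\Delta)}\Big(\sum_{i\in S}x_i-3N^2\sum_{i\notin S}x_i\Big)-(t+1)\Big].$$

This polynomial is admissible, and $f(\tau1_S)=g(qs-t-1)\ge g$. Lemma 3(b) supplies a model in $\mathcal M_p(\delta)$ in which all $m^2$ pairs of $\mathcal C$ are non-edges. Outside $\mathcal C$, the matrix $B$ is nonzero on at most $2m+2N+1\le2p$ pairs. This proves (a).

For $d\in[0,\Delta]^p$, inequality (7) and $g\le1/N$ give $0.6\,w_i\le z_i/\psi(\Delta)\le(1+1/N)w_i$. The value of $f/g$ at the associated $z$ is therefore at most

$$\Lambda(d)=\Big(1+\frac1N\Big)\sum_{i\in S}w_i-1.8N^2\sum_{i\notin S}w_i-(t+1),$$

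where the sums run over left nodes. Suppose $d$ does not detect $S$. There are two cases.

- If $T(d)\not\subseteq S$, then $\Lambda(d)\le N+1-1.8N<0$.
- Otherwise $|T(d)|\le t-1$, so $\sum_{i\in S}w_i\le t$ and $\Lambda(d)\le t/N-1\le0$.

The function $\Lambda$ is affine. If no grid point detects $S$, then $\Lambda\le0$ on the convex hull of $\mathcal D$, and Lemma 3(a) gives $\Omega_{uv}\le-\mu_0$ there for all $uv\in\mathcal C$. Finally, $g\ge\delta/(12p^3)$, $\tau\ge\delta$ and $\omega_0^2\le2p$. Hence $\beta\ge\delta^3/(48p^4)$, and (6) proves (b). $\square$

### A.6 PROOFS OF COROLLARIES 1 AND 2

In both proofs, $m=\lceil p^{2/3}\rceil$ and $N=p-2m-2$.

*Proof of Corollary 1.* Theorem 1 gives the upper bound, because $\ell=O(\log p)$.

Suppose a grid has at most $b^N/p^2$ points, and take the model from Theorem 2. The event in part (b) has probability $1-o(1)$, and its margin exceeds $\mu$ for large $p$. If $\mathcal E$ also holds, the eigenvalue check passes. By (5), the algorithm then reports all of $\mathcal C$ and no pair with $\Omega_{uv}(0)=0$. Its false discovery proportion is at least $m^2/(m^2+2p)$. Thus its FDR is at least $1-\alpha/2-o(1)$, which exceeds $\alpha$ for large $p$. $\square$

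*Proof of Corollary 2.* Apply Theorem 2 with $\Delta=\delta_{\max}$ and $\mathcal D=\{0,\Delta1_V\}$. For large $p$ the probability in (b) is positive. The grid is fixed, so the conclusion of (b) holds.

For $uv\in\mathcal C$, the adjusted partial correlation is then bounded away from zero over all common proportions in $[0,\Delta]$. Its estimate and estimated asymptotic variance converge uniformly on this interval. The worst-case p-value tends to zero, so all of $\mathcal C$ is reported with probability tending to one. On that event, the at most $2p$ pairs in Theorem 2(a) form at most a fraction $2p/m^2\le2p^{-1/3}$ of the output.

Every other reported pair has $\Omega_{uv}(0)=0$. Such a pair is a false discovery in the error-free model with the same distribution of $W$. Theorem 2 of Mingelgrin and Wang (2026) bounds the asymptotic FDR by $\alpha$ whenever the proportions are equal and at most $\delta_{\max}$, which includes that model. These pairs therefore have expected share at most $\alpha$ in the limit. The rest of the output lies in $\mathcal C$ and is false. $\square$

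### A.7 PROOF OF THEOREM 3

We use two known results in their gap forms. Each holds for every fixed $\xi\in(0,1/2)$.

**Independent set** (Håstad, 1999; Zuckerman, 2007). It is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\xi}$ (YES) from those with independence number at most $N^\xi$ (NO).

**Balanced biclique** (Manurangsi, 2017, Theorem 3 and its proof). For a bipartite graph with $N$ vertices per side, let $K$ be the largest integer such that it contains a complete $K\times K$ subgraph. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes $K\ge N^{1-\xi}$ (YES) from $K\le N^\xi$ (NO).

*Proof.* Increasing $\gamma$ weakens (i). We may therefore take $\gamma$ rational, keeping it below $1/2$ if it was so. Set $r=\lceil20/\eta\rceil$, $N'=N$ and $m=r^2N$. Then $p=O(N)$ and $p\le rm(1+2/r)$, so

$$|\mathcal C|\Big/\binom p2\ge\frac{1-1/r}{(1+2/r)^2}\ge1-\frac5r\ge1-\frac\eta4. \tag{11}$$

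Let $\tau=1/\lceil p^\gamma\rceil$ and $k=\lceil N^\xi\rceil$, with a rational $\xi>0$ chosen below. We define a polynomial $f_0$ that is nonpositive on $[0,1]^{2N}$ in NO instances and reaches $1$ on $[0,\tau]^{2N}$ in large YES instances. It will be affine in each coordinate, so nonpositivity need only be checked at indicator vectors $x=1_S$ and $y=1_{S'}$.

*Case $\gamma<1/2$.* Choose $2\xi<1-2\gamma$. For an independent set instance with adjacency matrix $\Gamma$, let

$$f_0(x,y)=x^\top(I-\Gamma)y-k. \tag{12}$$

If $S\cap S'$ spans $e$ edges, then $1_S^\top(I-\Gamma)1_{S'}\le|S\cap S'|-2e$. Deleting one endpoint of each of these edges shows that this is at most the independence number. Hence $f_0\le0$ in a NO instance.

In a YES instance, take $x=y=\tau1_S$ for a largest independent set $S$. Then $f_0\ge\tau^2N^{1-\xi}-k\ge1$ for large $N$.

*Case $\gamma\ge1/2$.* Choose $2\xi<1-\gamma$. For a biclique instance, let $Q^0_{ij}=1$ on edges and $Q^0_{ij}=-N$ otherwise, and let

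$$f_0(x,y)=x^\top Q^0y-k\Big(\sum_ix_i+\sum_jy_j\Big).$$

Let $S_0$ contain the vertices of $S$ that are adjacent to all of $S'$. Every other vertex of $S$ contributes a negative amount to $1_S^\top Q^01_{S'}$. In a NO instance $\min\{|S_0|,|S'|\}\le k$, so

$$1_S^\top Q^01_{S'}\le|S_0||S'|\le k(|S|+|S'|).$$

Hence $f_0\le0$. In a YES instance, give value $\tau$ to both sides of a largest balanced biclique and $0$ to all other vertices. Then $f_0=\tau K(\tau K-2k)\ge1$ for large $N$.

*The reduction.* In either case put $g=1/(\omega^2N^2)$ and $f=gf_0$. The entries of the resulting $Q$ have magnitude at most $1/N$, and $f$ is admissible. The matrix $\Theta$ is rational and computable in polynomial time. Since $\beta\ge p^{-6}/32$ and $r$ is fixed, (6) gives $\mu_0\ge p^{-37}$ for large $p$. Lemma 3 now yields two alternatives.

- In a YES instance, $\mathcal N(0,\Theta)$ is the observed distribution of a model in $\mathcal M_p(p^{-\gamma})$ in which no pair of $\mathcal C$ is an edge.
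- In a NO instance, every pair of $\mathcal C$ is $(0.4,p^{-37})$-robust. By (11), the error-free model $\Sigma=\Theta$ is covered by (ii).

Suppose a procedure satisfies (i) and (ii). Run it on a sample from $\mathcal N(0,\Theta)$, and let $R=|\hat E\cap\mathcal C|/|\mathcal C|$.

In a YES instance, (11) shows that the false discovery proportion is at least $R-\eta/4$. Hence $\mathbb ER\le\alpha+\eta/4$. In a NO instance, the error-free model has $\mathcal C\subseteq E$, and (11) gives $|\hat E\cap E|/|E|\le R+\eta/4$. Hence $\mathbb ER\ge\alpha+3\eta/4$.

The rounded sample can be simulated in polynomial time to within total variation $2^{-p}$. To do so, compute a Cholesky factor of the well-conditioned matrix $\Theta$, and standard normal variates, to a higher polynomial precision before rounding. Averaging $R$ over $O(\eta^{-2})$ independent runs then distinguishes the two cases with probability at least $2/3$. This contradicts the corresponding hardness result. $\square$

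### A.8 PROOF OF THEOREM 4

*Proof.* Part (b) follows from the two alternatives in Appendix A.7, applied to any one pair in $\mathcal C$.

For (a), we use the following result of Alon et al. (1995). For each $L>1$ there is a degree bound $D_0$ such that, given a graph of maximum degree at most $D_0$ and an integer $k$, it is NP-hard to distinguish independence number at least $Lk$ from independence number at most $k$. We may assume $N/(D_0+1)\le k\le N$, since otherwise one of the two cases is impossible.

Fix a rational $\tau\in(0,\delta]$ and take $L=2/\tau^2$. With $f_0$ as in (12), let

$$f=\frac{f_0}{(D_0+1)\,\omega^2},\qquad g=\frac1{4(D_0+1)^2}.$$

The polynomial $f$ is admissible because $\|I-\Gamma\|\le D_0+1$ and $k\le N$. Apply Lemma 3 with $r=2$ and $m=1$, and let $u,v$ be the two terminals.

If the independence number is at least $Lk$, then $f_0$ reaches $\tau^2Lk-k=k$ on $[0,\tau]^{2N}$. Since $\omega^2\le4N$, the polynomial $f$ reaches $g$ there, and so $s_{uv}\le\tau\le\delta$. If the independence number is at most $k$, then $f\le0$ on $[0,1]^{2N}$, and $uv$ is $(0.4,\mu_0)$-robust. By (6), $\mu_0$ depends only on $\tau$ and $D_0$, and hence only on $\delta$. $\square$
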